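# HOW MANY LAGS CAN CROSS-VALIDATION SEARCH IN NON-PARAMETRIC AUTOREGRESSION?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leave-one-out cross-validation of a kernel estimate is known to select regressors consistently from a fixed list. We ask how long a list of lags it can tolerate when the kernel is Gaussian and the bandwidth is also cross-validated. For order selection in a Gaussian first-order autoregression with coefficient ρ and sample size N, there is a sharp threshold. It equals κ_ρ log N for 1/3 < ρ < 1 and λ_ρ (log N)² for 0 < ρ < 1/3, and both constants are identified. Below the threshold the true order is chosen with probability tending to one. Above it that probability tends to zero, because the criterion begins to measure interpolation error instead of prediction error. For 1/3 < ρ < 1, the critical number of lags in an all-subset search is also of order log N. Interpolation errors bound the minimized criterion from above, on the same two scales, for a class of bounded non-linear processes.

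**Key words and phrases:** Cross-validation, interpolation, kernel estimation, order determination, phase transition, subset selection, temporal neighbours.

## 0. Introduction

Cross-validation chooses the lags of a non-linear autoregression without requiring a parametric form. Cheng and Tong (1992) proved its consistency for order determination, and Yao and Tong (1994) did so for subsets of stochastic regressors. Tschernig and Yang (2000) studied related final prediction error criteria. In this theory the largest candidate lag L is fixed. The user must nevertheless choose it: Yao and Tong took L = 6 for 114 lynx counts and L = 10 for 289 sunspot numbers. Since superfluous lags inflate the variance of a kernel estimate, one might expect a generous L to cost only computing time.

This expectation is false. Once a vector of lagged values is long enough, its nearest neighbours in the sample are its own shifts by one time unit. The leave-one-out estimate of Y_s then averages Y_{s−1} and Y_{s+1}, and this average can be more accurate than any forecast.

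The danger of temporal neighbours has been recognized before. Theiler (1986) removed them from estimates of correlation dimension, and Burman, Chow and Nolan (1994) removed them from cross-validation. Chu and Marron (1991) analysed the harm done by correlated regression errors. On the other hand, Bergmeir, Hyndman and Koo (2018) argued that ordinary cross-validation is valid for autoregressions with uncorrelated errors. The closest work is that of Jiang, Barber, Pananjady and Xie (2026). They show that jackknife prediction sets can lose coverage in time series, and illustrate this with two-nearest-neighbour prediction of a vector moving average of increasing dimension. For independent data in dimension proportional to log N, Biroli and Mézard (2024) and Zavatone-Veth and Pehlevan (2024) treated kernel sums as random energy models, a viewpoint we borrow. To our knowledge, the number of lags at which cross-validatory selection fails has not been determined, and consistency has not been proved up to that point.

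We obtain both results for order selection in the Gaussian first-order autoregression with coefficient ρ ∈ (0,1), ρ ≠ 1/3. The errors in this model are independent and the true model is always a candidate. The kernel is Gaussian, and the bandwidth is cross-validated over [1/N, N]. Such a wide range is relevant because several of the bandwidths tabulated by Yao and Tong satisfy Nh^k < 1 for k regressors. It obliges us to cover everything from global averaging to nearest-neighbour prediction.

The processes and critical constants are introduced in §1. The theorems appear in §2, where the results on selection are reduced to two lemmas. Two examples follow in §3, and the longer arguments occupy the appendices.

## 1. Model

Let {Y_t} be strictly stationary with mean 0, variance 1 and autocorrelations r_j. It is observed for 1−L ≤ t ≤ N, where L = L(N). Put σ² = E{Y_t − E(Y_t | Y_{t−1}, Y_{t−2}, …)}². We use one or other of the following assumptions.

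**(M1)** Y_t = ρY_{t−1} + ε_t, where 0 < ρ < 1 and the ε_t are independent N(0, σ²) variables, with σ² = 1−ρ².

**(M2)** Y_t = Φ(e_t, e_{t−1}, …), where the e_t are independent and identically distributed. Changing e_{t−j} changes Y_t by at most c_j, and Σc_j < ∞. Moreover, max_{j≥1} r_j is positive and is attained at a single lag ν.

Under (M1) the optimum subset of lags, in the sense of Yao and Tong (1994), is {1}, and we set ν = 1. Define the interpolation error

$$\Pi(a)=E\{Y_t-a(Y_{t-\nu}+Y_{t+\nu})/2\}^2=1-2r_\nu a+\tfrac12(1+r_{2\nu})a^2 .$$

Under (M1),

$$\Pi(1)-\sigma^2=\tfrac12(1-\rho)(1-3\rho),\qquad \min_{0\le a\le1}\Pi(a)=\frac{\sigma^2}{1+\rho^2}.\tag{1.1}$$

Thus a shrunken midpoint always beats the best forecast, whereas the plain midpoint does so only for ρ > 1/3.

For the rest of this section assume (M1). Let φ(ω) = σ²/|1−ρe^{iω}|², and for β ≥ 0 put

$$\psi(\beta)=\frac1{2\pi}\int_{-\pi}^{\pi}\Big\{\frac12\log(1+2\beta\varphi)+\frac{\beta\varphi}{1+2\beta\varphi}\Big\}d\omega,\qquad g(\beta)=\psi(\beta)-2(1-\rho)\beta .$$

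The function g is strictly concave, g(0) = 0, g′(0) = 2ρ, and g has a finite maximizer β\*. Also put

$$\tau^2=\frac1\pi\int_{-\pi}^{\pi}\varphi^2(\omega)(2\cos\omega-1)^2\,d\omega .$$

This is the long-run variance of Y_t² − Δ_t², where Δ_t = Y_t − Y_{t−1}.

Write ℒ(z) = 1/(1+e^{−z}). Let U be a copy of Δ_0 independent of the process, and let ξ be standard normal. Define

$$J(\beta)=E\{(1-p)\Delta_0-p\Delta_1\}^2,\quad\text{where } p=\mathcal L\{\beta(U^2-\Delta_0^2)\},$$

$$H(v)=\min_{-\infty\le\theta\le\infty}E\,\Pi\{\mathcal L(\theta+v\xi)\},\qquad v\ge0 .$$

**Lemma 1.** *Both J and H are continuous and strictly increasing. We have J(0) = Π(1), J(∞) > σ², H(0) < σ² and H(∞) = min{1, Π(1)}. The minimum defining H(v) is attained at a finite θ.*

**Proof.** Let z = 1/2 − p, and let r be the correlation of Δ_0 and Δ_1. Conditioning on Δ_0 and then interchanging Δ_0 and U gives

$$J(\beta)=\Pi(1)+\tfrac12(1-r^2)E\{z(\Delta_0^2-U^2)\}+E\{z^2(\Delta_0+\Delta_1)^2\}.$$

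Both integrands increase with β. In the limit z² = 1/4, so J(∞) ≥ 2(1−ρ) > σ².

Next, Π is a convex quadratic with Π′(0) < 0 < Π′(1). Hence a large finite |θ| does better than the corresponding infinite value. Given v′ < v, choose θ′ so that ℒ(θ′+v′ξ) and ℒ(θ+vξ) have the same mean. As functions of ξ they cross once, so the former has the smaller variance. This proves strict monotonicity. Finally, Eℒ(1−ℒ) → 0 uniformly in θ as v → ∞, which gives H(∞). ∎

**Definition.** For ρ ≥ 1/3, let β_ρ solve J(β_ρ) = σ². For ρ < 1/3, let v_ρ solve H(v_ρ) = σ². The *critical number of lags* is

$$L^*=\begin{cases}\kappa_\rho\log N,\qquad \kappa_\rho=1/g\{\min(\beta_\rho,\beta^*)\},&1/3<\rho<1,\\[3pt] \lambda_\rho(\log N)^2,\qquad \lambda_\rho=\tau^2/(2\rho v_\rho)^2,&0<\rho<1/3.\end{cases}$$

By (1.1) and Lemma 1, these constants are well defined, finite and positive.

## 2. Cross-Validatory Selection

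For a non-empty S ⊂ {1, …, L} with k elements, let X_t = (Y_{t−i})_{i∈S}, with the lags in increasing order. For a bandwidth h, put β = 1/(2h²) and

$$D_{st}=|X_s-X_t|^2,\qquad w_{st}=e^{-\beta D_{st}},\qquad W_{st}=w_{st}\Big/\sum_{t'\ne s}w_{st'}\quad(t\ne s),$$

with W_{ss} = 0. Then

$$\hat F_s=\sum_{t=1}^NW_{st}Y_t,\qquad \mathrm{CV}(S,h)=\frac1N\sum_{s=1}^N(Y_s-\hat F_s)^2 .$$

**The criterion.** Minimize CV(S,h) over h ∈ [1/N, N] and over the candidate subsets. Call the minimizer (S_cv, h_cv). In *order selection* the candidates are the segments [k] = {1, …, k}, k ≤ L. In *all-subset selection* every non-empty subset is a candidate.

Throughout, α ∈ (0,1) and A ≥ 3 are arbitrary constants.

**Theorem 1.** *Assume (M1) and consider order selection. If ρ ≠ 1/3, then*

$$\lim_{N\to\infty}P(S_{cv}=\{1\})=\begin{cases}1,&L\le(1-\alpha)L^*,\\0,&L\ge(1+\alpha)L^*.\end{cases}$$

*If ρ = 1/3, the limit is 1 when L = O(log N), and 0 when L ≥ α(log N)².*

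**Theorem 2.** *Assume (M1) and consider all-subset selection. There is c_0 = c_0(ρ) > 0 such that P(S_cv = {1}) → 1 when L ≤ c_0 log N. This probability tends to 0 whenever Theorem 1 gives the limit 0.*

For ρ > 1/3 this determines the order of magnitude of the critical L in an all-subset search. For ρ ≤ 1/3 it leaves a gap between log N and (log N)², which we have not closed.

The next theorem shows that the failure harms prediction, and that the familiar deletion of a block prevents it. Let PE(k,h) be the mean squared prediction error, conditional on the sample, of the full-sample kernel estimate based on [k], at an independent copy of (X_t, Y_t). Put M = ⌈(log N)^{A+1}⌉. Let CV° be the criterion obtained by omitting from F̂_s every t with |t−s| ≤ M.

**Theorem 3.** *Assume (M1), consider order selection, and let L ≤ (log N)^A.*

*(i) Suppose that ρ ≠ 1/3 and L ≥ (1+α)L\*. There is c > 0 such that, with probability tending to one, the selected order k̂ satisfies k̂ ≥ (1−α)L\* and PE(k̂, h_cv) ≥ σ² + c.*

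*(ii) For every ρ ∈ (0,1), minimizing CV° selects {1} with probability tending to one.*

The leakage does not depend on linearity or normality.

**Theorem 4.** *Assume (M2), with either kind of selection.*

*(i) If L/log N → ∞, then CV(S_cv, h_cv) ≤ Π(1) + o_p(1).*

*(ii) If L/(log N)² → ∞, then CV(S_cv, h_cv) ≤ min_{0≤a≤1} Π(a) + o_p(1).*

When the relevant bound is below σ², any subset whose minimized criterion is at least σ² − o_p(1) is therefore rejected with probability tending to one.

**Remark.** The two scales arise as follows. The observations s±1 can compete with the other N observations only if βk is at least of order log N. If k is of order log N, their total weight fluctuates so much that it is nearly 0 or nearly 1, so shrinkage is unavailable. A stable intermediate weight requires β√k = O(1), and this forces k to be at least of order (log N)².

Theorem 4 is proved in Appendix C. The others follow from two lemmas, proved in Appendices A and B. Write σ_N² = N^{−1}Σε_s².

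**Lemma 2.** *Assume (M1) and L ≤ (log N)^A, and let c_0 = c_0(ρ) be sufficiently small. Consider any family of at most N^{c_0} subsets, each with at most c_0 log N elements. With probability tending to one,*

$$\sigma_N^2\le\min_h\mathrm{CV}(\{1\},h)<\sigma_N^2+N^{-3/4}\le\min_{S\ne\{1\}}\min_h\mathrm{CV}(S,h).$$

*The same is true of CV°.*

**Lemma 3.** *Assume (M1), and let k range over c_0 log N ≤ k ≤ (log N)^A.*

*(i) We have sup_{k,h} |CV([k],h) − E CV([k],h)| → 0 in probability. For some c > 0, with probability tending to one, PE(k,h) and CV°([k],h) exceed σ² + c for all k and h.*

*(ii) Restrict k further to k ≤ (1−α)L\*, or to k = O(log N) if ρ = 1/3. Then liminf min_{k,h} E CV([k],h) > σ².*

*(iii) Take k = ⌊(1+α)L\*⌋, or k = ⌊α(log N)²⌋ if ρ = 1/3. For suitable deterministic bandwidths, lim E CV([k],h) < σ².*

**Proof of Theorems 1–3.** We have σ_N² → σ². Below the threshold, {1} beats the other short segments by Lemma 2, and beats the long ones by Lemma 3(i) and (ii). Above the threshold, it is beaten by the segment in Lemma 3(iii), whose criterion does not depend on L. This proves Theorem 1 and the negative part of Theorem 2. The positive part follows from Lemma 2, since 2^L ≤ N^{c_0}.

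The segment in Lemma 3(iii) also beats every segment of length at most (1−α)L\*. Lemma 3(i) then gives Theorem 3(i). Lemmas 2 and 3(i), applied to CV°, give Theorem 3(ii). ∎

## 3. Examples

These examples evaluate the asymptotic formulae. They make no claim about accuracy in small samples.

**Example 1.** Under (M1), put u = 1+ρ²+2βσ² and u′ = (u²−4ρ²)^{1/2}. Integration gives

$$\psi(\beta)=\tfrac12\log\{(u+u')/2\}+\beta\sigma^2/u'.$$

For ρ = 0.9 we find β\* ≈ 1.2 and g(β\*) ≈ 0.225. The bound |z| ≤ β|Δ_0²−U²|/4 in the proof of Lemma 1 gives J(1.3) < 0.15 < σ² = 0.19. Hence β\* < β_ρ, and L\* ≈ 4.4 log N.

**Example 2.** The first part of (M2) holds for Y_t = F(Y_{t−1}, …, Y_{t−d}) + e_t if the noise is bounded and the coordinatewise Lipschitz constants of F sum to less than one. A special case is the bounded autoregression with coefficient 0.5 that drives Example 1 of Yao and Tong (1994). After standardization it has σ² = 0.75, Π(1) = 0.625 and min Π = 0.6. By Theorem 4, once L/log N → ∞, the minimized criterion understates the smallest attainable prediction error asymptotically by at least one sixth.

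## Appendix A: Proof of Lemma 2

The following conventions apply in Appendices A and B. Positive constants c and C may change from line to line, and Λ denotes a quantity of the form (log N)^C. A term is *negligible* if it is O(N^{−p}) for every p. We omit such terms. In particular, we take max|Y_t| ≤ log N. All estimates are bounded by this maximum, so the exceptional event contributes negligibly to their moments.

We use four standard facts.

1. The process is geometrically absolutely regular. By Berbee's (1979) coupling, observations (X_t, Y_t) whose indices differ by more than M may be treated as independent, at negligible cost. Call t *far* from s if |t−s| > M, and *near* otherwise. The far observations may likewise be taken independent of Y_{s−L−1}, …, Y_{s+1}.
2. Functions of two stretches of the process a distance j apart have correlation at most ρ^j. Thus a sum of at most N shifts of a function of (X_t, Y_t) has variance at most ΛN times that of one term.
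3. Every covariance matrix of distinct Y's has its spectrum in [c, C]. A quadratic form in O(k) of them, with bounded operator norm, deviates from its mean by ck with probability at most 2e^{−c′k}.
4. For a function ζ of the innovations, Var ζ ≤ ½Σ_j E(ζ−ζ^{(j)})², where ζ^{(j)} uses an independent copy of ε_j (Efron and Stein (1981)).

Let (X, Y) be a generic observation. Let Σ and f be the covariance matrix and density of X, and put G_x(u) = P(|X−x|² ≤ u). Then

$$m_\beta(x)\equiv Ee^{-\beta|X-x|^2}=\det(I+2\beta\Sigma)^{-1/2}\exp\{-\beta x'(I+2\beta\Sigma)^{-1}x\}.\tag{A.1}$$

Let P_β be the law tilted by e^{−β|X−x|²}. Under P_β, X is normal with covariance (Σ^{−1}+2βI)^{−1} and mean

$$\mu_\beta(x)=x-(I+2\beta\Sigma)^{-1}x.$$

The mean of Y under P_β is F_β(x) = ρ^{min S} μ_{β,1}(x).

**Lemma 4.** *Put V_{sj} = Σ_{t=j}^{j+M} W_{st}.*

*(i) If ε_j is resampled and s ∉ (j, j+M], then |F̂_s − F̂′_s| ≤ Λ(V_{sj} + V′_{sj}). Primes denote values after resampling.*

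*(ii) Outside an event of negligible probability, W_{st} ≤ Λ/{N G_{X_s}(D_{st})} for all s and t. The bound survives the deletion of Λ further indices from the normalizing sum.*

*(iii) Let ζ be CV, CV − σ_N² or PE, centred at its mean. On an interval of length one for log β, we have E sup|ζ| ≤ Λ sup E|ζ|.*

**Proof.** (i) Since β ≤ N², resampling has a negligible effect on X_s and on the observations outside [j, j+M]. Compare both estimates with the weighted average of those observations.

(ii) There are N/Λ independent far observations. Apply the binomial Chernoff bound at dyadic values of u. It shows that each ball about X_s of probability u ≥ Λ/N contains at least Nu/Λ far regressors, after enlarging Λ. Every regressor in the ball through X_t has weight at least W_{st}.

(iii) For every real β > 0,

$$\sum_tW_{st}\,\beta\big(D_{st}-\min_{t'\ne s}D_{st'}\big)\le-\sum_tW_{st}\log W_{st}\le\log N .$$

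Now let log β be complex, with imaginary part at most 1/(4 log N) in modulus. The display, applied at Re β, shows that the denominator of F̂_s has at least half the modulus it has at Re β. Hence F̂_s is analytic in this strip and bounded by 2max|Y_t|. The same applies to the estimate at any test point.

By Bernstein's approximation theorem, ζ is within a negligible error of a polynomial P in log β of degree ⌈(log N)³⌉. On a unit interval, Nikolskii's inequality gives sup|P| ≤ C(deg P)²∫|P|. (See DeVore and Lorentz (1993) for both results.) Taking expectations proves (iii). ∎

For the rest of this appendix, k ≤ c_0 log N. We write a ≲ b if a ≤ N^η b for large N, uniformly, where η → 0 as c_0 → 0. Thus ΛC^k ≲ 1. Put

$$n=N(1+\beta)^{-k/2},\qquad q=\begin{cases}(1+n)^{-1}+(1+\beta)^{-2},&1\in S,\\1,&1\notin S.\end{cases}$$

Note that q ≥ cN^{−4/5} always, and q ≥ cN^{−2/3} if S ≠ {1}.

**Lemma 5.** *With ζ = CV − σ_N², we have q ≲ Eζ ≲ q and E|ζ − Eζ| ≲ (q/N)^{1/2}.*

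**Proof.** Put u_s = F̂_s − ρY_{s−1}, so that ζ = N^{−1}Σu_s² − 2N^{−1}Σε_su_s.

*Step 1: EW_{st} ≲ 1/N.* Except with probability N^{−3}, the variables in X_s and X_t lie in a ball of radius (C log N)^{1/2}. In any dimension up to k, a ball of this radius has volume ≲ 1. Hence

$$P\{f(X_s)\le a\}\lesssim a+N^{-3}.\tag{A.2}$$

The joint density of the distinct variables in X_s and X_t is at most C^k f(X_s). Replacing the later of the two vectors by their difference is a triangular change of variables with unit Jacobian. Therefore

$$P\{f(X_s)\le a,\ D_{st}\le ku^2\}\lesssim au^k+N^{-3}.$$

Also, f(x+z) + f(x−z) ≥ 2f(x)e^{−C|z|²}, so

$$G_x(ku^2)\ge c^kf(x)\min(1,u^k).\tag{A.3}$$

Summing over dyadic values of u^k gives P{G_{X_s}(D_{st}) ≤ a} ≲ a for a ≥ 1/N. Lemma 4(ii) now gives the claim.

*Step 2: upper bounds.* Condition on X_s = x. Over far t, the sums Σw_{st} and Σw_{st}{Y_t − F_β(x)} have means (1+o(1))Nm_β(x) and 0. Their variances are at most ΛNm_β(x). Near indices add at most Λ in absolute value to either sum, and can only increase the first. By (A.3), Nm_β(x) ≳ nf(x). Chebyshev's inequality and (A.2) yield

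$$E\{\hat F_s-F_\beta(X_s)\}^2+E\sum_tW_{st}^2\le\Lambda\,E\min\Big\{1,\frac1{Nm_\beta(X)}\Big\}\lesssim\frac1{1+n}.\tag{A.4}$$

The formula for μ_β shows that

$$E\{F_\beta(X_s)-\rho Y_{s-1}\}^2\asymp\begin{cases}(1+\beta)^{-2},&1\in S,\\1,&1\notin S.\end{cases}\tag{A.5}$$

Thus Eu_s² ≲ q.

*Step 3: Eu_s² ≳ q.* By (A.4), (A.5) and the bound q ≥ cN^{−4/5}, it suffices to prove

$$(1+n)^{-1}\lesssim Eu_s^2+N^{-1}.\tag{A.6}$$

If β ≤ 1/c_0, then n ≳ N and there is nothing to prove. Suppose that β > 1/c_0. The difficulty is that a response also occurs in later regressors. We remove its influence on the weights by making it large.

Let R = 1 + (9c_0 log N)^{1/2}, and let 𝓔 = {X_s ∈ [−1,1]^k}, so that P(𝓔) ≳ 1. Except with negligible probability, at least √N regressors lie in [−1,1]^k. On 𝓔, any regressor with a coordinate of modulus at least R then has weight at most

$$\exp[-\beta\{(R-1)^2-4k\}]\le N^{-5}.\tag{A.7}$$

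Write Y_t = ȳ_t + sign(ȳ_t)e_t, where ȳ_t = ρ(Y_{t−1}+Y_{t+1})/(1+ρ²). For t of one parity, the e_t are independent N(0, σ²/(1+ρ²)) variables, independent of the Y's of the other parity. Let 𝒯 consist of the far indices of this parity with e_t ∈ [R, R+1]. Each far index of this parity belongs to 𝒯 with probability ≳ 1.

Condition on 𝒯 and on all Y_t with t ∉ 𝒯. The remaining e_t are independent, with variances at least c/R². By (A.7), on 𝓔 we may discard every regressor containing one of them. After this the weights are fixed, and u_s is affine in these e_t. Hence

$$Eu_s^2+N^{-3}\ge cR^{-2}E\Big(1_{\mathcal E}\sum_{t\in\mathcal T}W_{st}^2\Big).$$

Moving a single e_t into [R, R+1] leaves w_{st} unchanged. By (A.7), it cannot reduce W_{st} by more than a factor 1−N^{−4}. Summing over t and over both parities, and using Step 1 for the near indices, gives

$$Eu_s^2+N^{-1}\gtrsim E\Big(1_{\mathcal E}\sum_tW_{st}^2\Big).$$

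On 𝓔, (A.1) shows that Nm_β(X_s) and Nm_{2β}(X_s) are both ≲ n and ≳ n. Suppose that n ≥ N^{η′}, where η′ is a sufficiently large multiple of the exponent in these bounds. By Chebyshev's inequality,

$$\sum_tW_{st}^2=\sum_t w_{st}^2\Big/\Big(\sum_t w_{st}\Big)^2\gtrsim 1/n$$

with conditional probability at least 1/2. The left side is non-decreasing in β, because log Σw_{st} is convex in β. For smaller n we may therefore decrease β until n = N^{η′}. This proves (A.6).

*Step 4: the cross term.* Let E_j denote integration over ε_j alone, and put ū_s = E_su_s. Lemma 4(i) and Step 1 give

$$E|\epsilon_s(u_s-\bar u_s)|\lesssim1/N.\tag{A.8}$$

For |s−t| > M,

$$E(\epsilon_s\epsilon_t\bar u_s\bar u_t)=E\{\epsilon_s\epsilon_t(\bar u_s-E_t\bar u_s)(\bar u_t-E_s\bar u_t)\}\le\Lambda E(V_{st}^2+V_{ts}^2).$$

For the other pairs we use the Cauchy–Schwarz inequality. By Step 2,

$$E\Big(N^{-1}\sum_s\epsilon_s\bar u_s\Big)^2\lesssim q/N.\tag{A.9}$$

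*Step 5: the quadratic term.* Following Stone (1977), cover R^k by C^k cones with vertex X_t and angular diameter at most π/3. Suppose that X_s is the ith closest regressor to X_t in its cone. The i−1 closer ones are no farther from X_s than X_t is, so W_{st} ≤ 1/i. Consequently max_j Σ_s V_{sj} ≲ 1.

For s ∉ (j, j+M], Lemma 4(i) gives

$$|u_s^2-u_s'^2|\le\Lambda\{V_{sj}(|u_s|+V_{sj})+V'_{sj}(|u'_s|+V'_{sj})\}.$$

For the other M values of s, use |u_s² − u′_s²| ≤ Λ(|u_s| + |u′_s|). The Efron–Stein and Cauchy–Schwarz inequalities now yield

$$\mathrm{Var}\Big(N^{-1}\sum_su_s^2\Big)\lesssim N^{-2}\sum_sE\Big(u_s^2+\sum_tW_{st}^2\Big)\lesssim q/N .$$

Together with Steps 2 and 3, (A.8) and (A.9), this proves the lemma. ∎

**Proof of Lemma 2.** Cover the range of log β by O(log N) unit intervals. On each, q varies by a factor at most C^k. By Lemmas 4(iii) and 5, the probability that ζ falls below half its smallest mean anywhere in an interval is ≲ (Nq)^{−1/2}.

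For S ≠ {1} this probability is ≲ N^{−1/6}, and the mean is ≳ N^{−2/3}. A union bound gives the last inequality of the lemma when c_0 is small. For S = {1} the probability is ≲ N^{−1/10}, which gives the first inequality. At S = {1} and β = N^{2/5} we have E|ζ| ≲ N^{−4/5}, which gives the middle one.

For CV° the near terms are absent. The only other change is in Step 5, where 1/i becomes 1/max(1, i−2M). ∎

## Appendix B: Proof of Lemma 3

Here S = [k] and c_0 log N ≤ k ≤ (log N)^A. Constants may depend on c_0. Thus e^{−ck} ≤ N^{−δ} for a sufficiently small δ > 0.

Let x and x̃ be copies of X, independent of each other and of the sample. Except with probability ΛN^{−δ}, their squared norms lie in [k/2, 2k], we have |x′x̃| ≤ k/4, and

$$\sum_{i\le k-j}(x_{i+j}-x_i)^2\ge ck\qquad(1\le j\le k/2).$$

We work on this event. Let 𝓘 contain all but Λ of the indices 1, …, N. Put D_t = |x−X_t|². Let π_t = π_t(x) be the kernel weights normalized over 𝓘, and let b(x) = Σπ_tY_t.

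Given x, write D = |x−X|² and K(γ) = log m_γ(x), and put

$$d(\gamma)=-K'(\gamma),\qquad\Omega(\gamma)=\gamma K'(\gamma)-K(\gamma).$$

Thus d(γ) is the mean of D under P_γ, and Ω(γ) is the relative entropy of P_γ. The covariance part of this entropy is at least ½k{log(1+cγ)−1} for γ > 0. We can therefore fix Γ so large that Ω(Γ) ≥ 3 log N. We also take Γ ≥ β\*, and fix a small γ_0 > 0.

On [−γ_0, Γ] we have K″ ≍ k and Ω(γ) ≍ γ²k. Chernoff's bound, and Chebyshev's inequality under P_γ, give for 0 ≤ γ ≤ Γ

$$G_x\{d(\gamma)\}\le e^{-\Omega(\gamma)},\qquad G_x\{d(\gamma)+C\sqrt k\}\ge\tfrac12e^{-\Omega(\gamma)-C\gamma\sqrt k}.\tag{B.1}$$

Call t *close to x* if G_x(D_t) ≤ N^{δ−1}. By Lemma 4(ii), every other index has weight at most ΛN^{−δ}.

**Lemma 6.** *For small δ, the following holds with probability at least 1 − ΛN^{−δ}. No two distinct indices at distance at most M are both close to x, and no index is close to both x and x̃.*

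**Proof.** Choose γ so that Ω(γ) = (1−2δ) log N. Then γ²k ≍ log N. By (B.1), if t is close to x, the likelihood ratio ℓ_1 = exp{−γD_t − K(γ)} is at least N^{1−3δ}.

Let ℓ_2 be the corresponding ratio either for (t+j, x), or for (t, x̃) with its own parameter γ̃. The conditional probability that both closeness events occur is at most N^{3δ−1}E(ℓ_1ℓ_2)^{1/2}.

The function θ ↦ log E(ℓ_1^θ ℓ_2^{1−θ}) vanishes at 0 and 1. Its second derivative is the variance of log(ℓ_1/ℓ_2) under a normal law with covariance spectrum in [c, C]. The variance of a quadratic polynomial under such a law is at least c times its expected squared gradient. We claim that this is at least cγ²k.

For (t+j, x) with j ≤ k/2, the shared variables contribute 4γ²Σ(x_{i+j}−x_i)² to the squared gradient. If j > k/2, at least k/2 variables are unshared, and each contributes at least cγ² in expectation.

For (t, x̃), the gradient is, up to sign, 2{(γ−γ̃)X_t − γx + γ̃x̃}. If |γ−γ̃| ≥ c′γ, its variance proves the claim. Otherwise its mean does so, for small c′, because |γx−γ̃x̃|² ≥ γ²k/4 and the mean of X_t has norm at most C√k.

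It follows that E(ℓ_1ℓ_2)^{1/2} ≤ N^{−c}, with c independent of δ ≤ 1/4. Take δ ≤ c/4 and sum over the ΛN pairs. ∎

The next lemma shows that distant observations cannot predict efficiently from a long segment, whatever the bandwidth.

**Lemma 7.** *Uniformly in k, β, 𝓘 and i ≤ k, the variables Σ_tπ_t|X_{ti}| and b(x) are O_p(1). For some c_1 > 0 and all large N,*

$$P\{|b(x)-\rho x_1|\ge1/2\}\ge c_1 .$$

**Proof.** Define π\*_t by deleting from the denominator of π_t all t′ with 0 < |t′−t| ≤ M. Then

$$\pi_t^*-\pi_t=\pi_t^*\sum_{0<|t'-t|\le M}\pi_{t'},\qquad\sum_t\pi_t^*\le M+1 .$$

If t is not close to x, the first factor is at most ΛN^{−δ}. If t is close, the second factor has this bound on the event of Lemma 6. Hence EΣ(π\*_t − π_t) ≤ ΛN^{−δ}.

The other terms in the denominator of π\*_t may be taken independent of (X_t, Y_t). Thus, for any fixed polynomially bounded function χ of Y and one coordinate of X,

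$$E\Big\{\sum_t\pi_t\,\chi(X_t,Y_t)\,\Big|\,x\Big\}=E\{p_x(D)\chi(X,Y)\mid x\}+o_p(1).\tag{B.2}$$

Here p_x is non-increasing and 0 ≤ p_x ≤ N. Its conditional mean is at most Λ and equals 1 + o_p(1).

The weighted measure in (B.2) gives mass at most N^{−2} to D < d(Γ), by (B.1). It gives mass at most Λe^{−ck} to D > d(−γ_0), by Chernoff's bound and the monotonicity of p_x. We may discard both regions.

Every remaining level has the form D = d(γ), with γ ∈ [−γ_0, Γ]. The conditional law on this level is the same under P and P_γ. Under P_γ, D has variance of order k, its cumulant of each fixed order is O(k), and its characteristic function is bounded by (1+ct²)^{−k/4}. Fourier inversion shows that its density at its mean is at least c/√k. The analogous bound on the conditional characteristic function shows that its density given X_i is at most C/√k. By Bayes' formula, the density of X_i on the level is at most C times its P_γ density. Hence

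$$E[\{X_i-\mu_{\gamma,i}(x)\}^2\mid D=d(\gamma),x]\le C .\tag{B.3}$$

Both μ_{γ,i}(x) and its derivative in γ are linear in x, with bounded variance. So Ξ_i = sup_γ|μ_{γ,i}(x)| has bounded second moment. Since Y is ρX_1 plus independent noise, (B.2) and (B.3) prove the O_p(1) assertions. They also give

$$E\{b(x)\mid x\}\le\rho\sup_\gamma\mu_{\gamma,1}(x)+C+o_p(1),\qquad E\{b^2(x)\mid x\}\le C(1+\Xi_1^2)+o_p(1).$$

Write x = x_1Σ_{·1} + z, where Σ_{·1} is the first column of Σ and z is independent of x_1. Then

$$x_1-\mu_{\gamma,1}(x)=x_1\{\Sigma(I+2\gamma\Sigma)^{-1}\}_{11}+\{(I+2\gamma\Sigma)^{-1}z\}_1 .$$

The coefficient of x_1 is at least c. The supremum over γ of the modulus of the last term is at most C with probability at least 1/2, by the argument used for Ξ_i.

Intersect this event with {B ≤ x_1 ≤ B+1}, for a large constant B. On the intersection, apart from a set of vanishing probability, ρx_1 − b(x) has conditional mean at least 1 and bounded conditional second moment. The Paley–Zygmund inequality completes the proof. ∎

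**Proof of Lemma 3(i).** Lemma 6 gives

$$E\sum_t\pi_t(x)\pi_t(\tilde x)\le\Lambda N^{-\delta}.\tag{B.4}$$

By Lemma 4(i) and the Efron–Stein inequality,

$$\mathrm{Var(CV)}\le\Lambda/N+\Lambda N^{-2}\sum_{s,s'}E\sum_tW_{st}W_{s't}.$$

Pairs with |s−s′| ≤ 2M, and indices t near s or s′, contribute Λ/N. For the remaining terms, take 𝓘 to be the indices far from both s and s′. Then W_{st} ≤ π_t(X_s) and W_{s′t} ≤ π_t(X_{s′}), so (B.4) gives Var(CV) ≤ ΛN^{−δ}.

The same argument applies to CV°. It also applies to PE, with the averages over s and s′ replaced by integrals over x and x̃. There are only Λ values of k, so Lemma 4(iii) gives uniform concentration. Finally, by Lemma 7, the means of PE and CV° are at least σ² + c_1/4 − o(1). ∎

It remains to evaluate E(Y_s−F̂_s)². The Λ values of s within M of an end of the sample do not affect the limit of E CV. For any other s, put x = X_s, let 𝓘 be the far indices, and define

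$$Z=\sum_{t\in\mathcal I}w_{st},\qquad T=\frac{w_{s,s+1}Y_{s+1}+w_{s,s-1}Y_{s-1}}{w_{s,s+1}+w_{s,s-1}},\qquad\Theta=\log\frac{w_{s,s+1}+w_{s,s-1}}{Z}.$$

We claim that

$$\hat F_s=\mathcal L(\Theta)T+\{1-\mathcal L(\Theta)\}b(x)+o(1)\quad\text{in mean square}.\tag{B.5}$$

Except with probability ΛN^{−δ}, we have D_{s,s+j} ≥ D_{s,s+1} + ck for all 2 ≤ |j| ≤ M. If βk ≥ (log N)/8, these indices have total weight at most ΛN^{−δ}. If βk < (log N)/8, then with the same probability at least N/3 far indices have D_{st} ≤ 4k. This gives Z ≥ √N/3, with the same conclusion. Hence (B.5) holds.

A telescoping sum gives

$$D_{s,s+1}-D_{s,s-1}=\Delta_s^2-\Delta_{s-k}^2.$$

Therefore E(Y_s−T)² = J(β) + o(1), uniformly in β.

**Lemma 8.** *Consider any sequence of such triples (k, β, s).*

*(i) Suppose that β√k is bounded. There is a deterministic θ_N = 2ρβk − log N + O(1), continuous in β, with the following property. If θ_N → θ ∈ [−∞, ∞] and τβ√k → v, then*

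$$E(Y_s-\hat F_s)^2\to E\,\Pi\{\mathcal L(\theta+v\xi)\}.$$

*(ii) Suppose that β√k → ∞, β → β_∞ ∈ [0, ∞] and P(Θ > 0) → ϖ. Then*

$$\liminf E(Y_s-\hat F_s)^2\ge\sigma^2+\varpi\{J(\beta_\infty)-\sigma^2\}+\tfrac14(c_1-\varpi)_+ .$$

**Proof.** (i) We have m_{2β}(x)/m_β²(x) ≤ exp(Cβ²k) = O(1). By Chebyshev's inequality, Z/{Nm_β(x)} − 1 and b(x) − F_β(x) are at most N^{−1/4} in modulus, except with probability ΛN^{−δ}. Since β → 0, both b(x) and T − (Y_{s−1}+Y_{s+1})/2 tend to 0 in mean square.

The difference between βx′(I+2βΣ)^{−1}x and β|x|² has variance O(β⁴k) = o(1). Thus (A.1) gives

$$\Theta=\theta_N+\beta\sum_{i=1}^k\{Y_{s-i}^2-\Delta_{s-i}^2-(2\rho-1)\}+o_p(1),$$

where

$$\theta_N=\log(2/N)+\tfrac12\log\det(I+2\beta\Sigma)+\beta\,\mathrm{tr}\{\Sigma(I+2\beta\Sigma)^{-1}\}-2(1-\rho)\beta k .$$

Expansion in β gives the stated form of θ_N. By the central limit theorem, the random term converges in law to vξ and is asymptotically independent of (Y_{s−1}, Y_s, Y_{s+1}). Now use (B.5).

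(ii) We first show that

$$|\Theta|/(1+\beta)\to\infty\quad\text{in probability}.\tag{B.6}$$

Condition on everything except the coordinates x_i with i even and 1 < i < k. These are k′ ≍ k independent normal variables with a common variance. Up to terms not involving them,

$$-\Theta/\beta=\sum_{i=1}^{k-1}(x_i-x_{i+1})^2+\beta^{-1}\log Z .$$

In these variables the first term has Hessian 4I. The second has Hessian at least −2I, because log Z + β|x|² is convex in x. So −Θ/β is strongly convex.

Use polar coordinates about its minimizer. The radius r is below c√k with probability at most e^{−k′}, by a volume bound with c small. Given the direction, the radial density p(r) is proportional to r^{k′−1} exp{−c′(r−r_0)²}. For r ≥ c√k and 0 ≤ y ≤ 1, it satisfies p(r+y)p(r−y) ≥ cp(r)². Integrating p(r+y) + p(r−y) over y shows that p(r) ≤ C there.

Along each ray, −Θ/β increases at rate at least 2r. Hence, for every y > 0,

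$$P(|\Theta|\le y)\le Cy/(\beta\sqrt k)+e^{-k'} .$$

This proves (B.6). In particular, ℒ(Θ) − 1_{Θ>0} → 0 in probability.

Next, fix an integer m. Keep the far data and x_m, …, x_{k−m}, and redraw the other variables among Y_{s−k−1}, …, Y_{s+1} from their conditional law. Denote the new values by x′, Z′ and Θ′. By Jensen's inequality and Lemma 7,

$$\log Z'-\log Z\ge-\beta\sum_t\pi_t(x)\big(|x'-X_t|^2-|x-X_t|^2\big)\ge-O_p(\beta).$$

Symmetry gives the reverse bound. The logarithms of w_{s,s±1} also change by O_p(β). By (B.6), Θ and Θ′ therefore have the same sign with probability tending to one.

The innovation ε_s is independent of (Θ′, x, b(x)). As m → ∞, the conditional law of (Y_{s−1}, Y_s, Y_{s+1}, Δ_{s−k}), given the retained variables, approaches its unconditional law in mean total variation. Consequently, along a subsequence,

$$\big(1_{\Theta>0},\ Y_s-T,\ \epsilon_s,\ b(x)-\rho x_1\big)$$

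converges in law to a vector (B_0, B_1, B_2, B_3) with the following properties:

- B_1 is independent of B_0, and EB_1² = J(β_∞);
- B_2 is N(0, σ²) and is independent of (B_0, B_3);
- P(|B_3| ≥ 1/2) ≥ c_1.

By (B.5), Y_s − F̂_s converges in law to B_0B_1 + (1−B_0)(B_2−B_3). Fatou's lemma gives (ii). ∎

**Proof of Lemma 3(ii).** It suffices to show that every sequence (k, β, s) has a subsequence along which liminf E(Y_s−F̂_s)² > σ². We may assume that one case of Lemma 8 applies.

Suppose first that β√k is bounded. If θ = −∞, the limit is Π(0) = 1 > σ². This is always the case when k = O(log N). Otherwise ρ < 1/3 and 2ρβk ≥ log N − O(1). Then

$$v\ge\frac{\tau}{2\rho\{(1-\alpha)\lambda_\rho\}^{1/2}}>v_\rho ,$$

and the limit is at least H(v) > σ².

Now suppose that β√k → ∞. If J(β_∞) > σ², Lemma 8(ii) suffices for every value of ϖ. This covers ρ < 1/3. In the remaining case, ρ ≥ 1/3, k = O(log N) and β_∞ ≤ β_ρ. It is enough to prove that ϖ = 0.

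If β_∞ = 0, then βk = o(log N). As above, Z ≥ √N/3 with probability tending to one, so Θ → −∞. This settles ρ = 1/3, for which β_ρ = 0.

If β_∞ > 0, put γ = min(β_∞, β\*). By (A.1), Szegő's limit theorem and the concentration of quadratic forms, K(·)/k → −ψ(·) in probability. Convexity gives convergence of the derivatives. Therefore

$$\Omega(\gamma)=k\{g(\gamma)-\gamma g'(\gamma)\}+o_p(k),\qquad d(\gamma)=k\{g'(\gamma)+2(1-\rho)\}+o_p(k).$$

Here g′(γ) ≥ 0 and kg(γ) ≤ (1−α) log N. By (B.1) and the count in the proof of Lemma 4(ii), at least N^{1−o(1)}e^{−Ω(γ)} far indices satisfy D_{st} ≤ d(γ) + C√k. Also D_{s,s±1} = 2(1−ρ)k + o_p(k). Hence

$$\Theta\le k\{g(\gamma)+(\beta_\infty-\gamma)g'(\gamma)\}-\log N+o_p(\log N).$$

By the choice of γ, (β_∞−γ)g′(γ) = 0. So Θ ≤ −α log N + o_p(log N), and ϖ = 0. ∎

**Proof of Lemma 3(iii).** For ρ > 1/3, choose a fixed β < β_ρ with (1+α)κ_ρ g(β) > 1. Since E(Z | x) ≤ Nm_β(x), Markov's inequality, (A.1) and the concentration of quadratic forms give Θ ≥ c log N, except with probability N^{−δ}. By (B.5), E CV → J(β) < σ².

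For ρ ≤ 1/3 we have k ∼ λ(log N)² for a constant λ. Put v = τ/(2ρ√λ). Then H(v) < σ², by the definition of λ_ρ or, when ρ = 1/3, by Lemma 1. Let θ be a finite minimizer in the definition of H(v). By continuity, we can choose β = {log N + O(1)}/(2ρk) so that θ_N = θ. Lemma 8(i) gives E CV → H(v) < σ². ∎

## Appendix C: Proof of Theorem 4

Under (M2) the process is bounded and ergodic, and Σ|r_j| < ∞. Take S = [k], so that ED_{st} = 2k(1−r_{s−t}). The changes in D_{st} caused by changing the individual e_j are uniformly bounded and sum to O(k). The bounded differences inequality (McDiarmid (1989)) therefore gives

$$E\exp\{y(D_{st}-ED_{st})\}\le\exp(Cy^2k)\qquad\text{for all real }y.\tag{C.1}$$

Put r′ = max(0, sup_{j≥1, j≠ν} r_j), so that r′ < r_ν. We ignore the 2ν values of s nearest the ends of the sample.

(i) Choose k ≤ min{L, (log N)³} with k/log N → ∞, and put β = (k^{−1} log N)^{1/2}. By (C.1) and a union bound, with probability tending to one,

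$$D_{st}\ge D_{s,s+\nu}+ck\qquad\text{for all }s\text{ and all }t\notin\{s,s\pm\nu\}.$$

These indices t have total weight at most Ne^{−cβk} → 0. Moreover, D_{s,s+ν} − D_{s,s−ν} is bounded, by telescoping, and β → 0. Thus F̂_s − (Y_{s−ν}+Y_{s+ν})/2 → 0 uniformly in s, in probability. The ergodic theorem gives CV → Π(1).

(ii) Choose k ≤ min{L, (log N)³} with k/(log N)² → ∞, and fix a ∈ (0,1). Define z by 2exp(zr_ν) = Na/(1−a), and put β = z/(2k). Then β√k → 0. By (C.1),

$$\sup_{s\ne t}E\big|w_{st}\exp\{z(1-r_{s-t})\}-1\big|\to0 .$$

Since the process is bounded, F̂_s differs by o(1) in mean square, uniformly in s, from the linear filter with weights proportional to exp(zr_{s−t}), t ≠ s. Furthermore,

$$\sum_{j\ne0,\pm\nu}|e^{zr_j}-1|\le Cze^{zr'}=O(N^{r'/r_\nu}\log N)=o(N).$$

The filter therefore equals

$$a(Y_{s-\nu}+Y_{s+\nu})/2+(1-a)N^{-1}\sum_tY_t+o(1).$$

By the ergodic theorem, CV → Π(a) in probability. Since a ∈ (0,1) was arbitrary, (ii) follows. In both parts the bandwidth used lies in [1/N, N] for large N. ∎
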